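# Self-Trapping of Adaptive Error Models in MCMC Sampling for Linear Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Summary.** The adaptive delayed acceptance algorithm (ADAMH) of Cui, Fox and O'Sullivan fits a Gaussian model of the reduction error to its own history. We show that, with the state-independent error model, the fit can lock onto the current state and stop the chain. We first take a linear Gaussian problem whose limiting approximation is exact, and draw the proposals and burn-in states independently from the posterior. Let $r\to\infty$ be the effective dimension of the error, and let the burn-in have length $\lambda(12/\pi^2)r^2\log r$. If $\lambda>1$, then with high probability the approximation stays accurate for ever. If $0<\lambda<1$, the chain runs normally for $r^{2\lambda+o(1)}$ steps and then stops for a time exponential in $r$. We also treat fixed random walk proposals in dimension $d$, for affine models with a uniform prior and a large, well-conditioned error. Under explicit scaling conditions, a burn-in of length at most $d^{2-2\epsilon}$ leads to a stop lasting until time $\exp(cd^{\epsilon})$.

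*Keywords:* adaptive MCMC, delayed acceptance, enhanced error model, burn-in, reinforcement, sharp threshold

## 1. Introduction

### 1.1. Overview

When the forward model of an inverse problem is expensive, delayed acceptance (Christen and Fox, 2005) saves work by screening proposals with a reduced order model (ROM). Cui et al. (2011) improved the screening by fitting the enhanced error model of Kaipio and Somersalo (2007) to the states already visited. This is their Approximation 3, developed further by Cui et al. (2019) and Lykkegaard et al. (2023). They proved ergodicity, and observed in their Section 3.4 that the approximation needs thousands of burn-in steps.

We ask whether a good error model, once learned, survives continued adaptation. Every rejection enters the current state into the sample again. The approximation then favours that state a little more, which makes another rejection more likely. It is not obvious how much history is needed to keep this feedback under control.

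Existing theory does not answer the question. Efficiency and mixing results for delayed acceptance concern surrogates that are not refitted to the history (Banterle et al., 2019; Sherlock et al., 2021; Sherlock and Lee, 2022; Kutri and Scheichl, 2026). The ergodicity theorems for adaptive surrogates (Cui et al., 2011, 2019; Sherlock et al., 2017) hold the problem fixed as the run length grows. Recent finite-time bounds for adaptive MCMC adapt once (Hird et al., 2026) or increasingly rarely (Hofstadler and Rudolf, 2026).

The lower bounds of Brown and Rosenthal (2024) arise from tails of the target that slow down every available kernel. The closest question we know is that of Vihola (2011), who asked whether the proposal covariance of adaptive Metropolis can collapse, and proved stability results in fixed dimension.

Our main result concerns a very favourable case. The problem is linear and Gaussian, the unscreened chain gives independent samples, and the limiting approximation equals the posterior. The burn-in consists of $n_0$ independent posterior draws. Theorem 1 identifies a sharp threshold at

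$$n^*=\frac{12}{\pi^2}\,r^2\log r,\qquad r=\operatorname{tr}\{\Sigma_B(\Sigma_B+\Sigma_e)^{-1}\},$$

where $\Sigma_B$ is the posterior covariance of the reduction error and $\Sigma_e$ is the noise covariance. If $n_0$ is a fixed fraction of $n^*$, the approximation starts out asymptotically exact, yet the chain stops for an exponentially long time. If $n_0$ exceeds $n^*$ by a fixed factor, then with high probability this never happens.

Theorem 2 shows that trapping also occurs with fixed random walk proposals, for affine models with a large error. It includes examples in dimension $d$ where slightly more than $d$ samples give an excellent fixed approximation, but continued adaptation fails even after $d^{2-2\epsilon}$ samples.

Trapping by reinforcement is a familiar phenomenon in probability (Pemantle, 2007). Our constant comes from a product of failure probabilities, as does the threshold of Holroyd (2003) for bootstrap percolation. We use no results from those works.

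### 1.2. Outline of this paper

Section 2 describes the algorithm and the Gaussian problem. Section 3 states and proves the threshold theorem. Section 4 treats random walk proposals, and Section 5 discusses the scope of the results.

## 2. Adaptive error modelling

### 2.1. The algorithm

We shift and scale the data space so that the data are zero and $\Sigma_e=I$. With forward model $F$ and prior $p_0$, the posterior is $p(x)\propto e^{-|F(x)|^2/2}p_0(x)$. Let $F^*$ be the ROM and $B=F-F^*$.

Let $\mu_n$ and $\Sigma_n$ be the sample mean and covariance of $B(X_1),\dots,B(X_n)$. We use the divisor $n$ and, as Cui et al. (2011) prescribe, count repeated states. The approximation at time $n$ is

$$p_n^*(x)\propto\exp\left\{-\tfrac12[F^*(x)+\mu_n]^\top(I+\Sigma_n)^{-1}[F^*(x)+\mu_n]\right\}p_0(x).\tag{1}$$

ALGORITHM 1. *ADAMH after burn-in. Given $X_1,\dots,X_{n_0}$, repeat the following for $n\ge n_0$, with $x=X_n$.*

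*(a) Draw $y$ from $q(x,\cdot)$.*

*(b) Pass $y$ with probability $\min\{1,\ p_n^*(y)q(y,x)/[p_n^*(x)q(x,y)]\}$.*

*(c) If $y$ is passed, set $X_{n+1}=y$ with probability $\min\{1,\ p(y)p_n^*(x)/[p(x)p_n^*(y)]\}$. In all other cases set $X_{n+1}=x$.*

We write $\bar X_n$ and $V_n$ for the sample mean and covariance of $X_1,\dots,X_n$.

### 2.2. A problem with an exact error model

Take $F(x)=x$ on $\mathbb R^d$ with a flat prior, so that $p=N(0,I)$, and let $B(x)=B_0+Dx$. With the true posterior moments of $B$, approximation (1) has mean zero and precision $(I-D)^\top(I+DD^\top)^{-1}(I-D)$. It therefore equals $p$ precisely when $D^\top=-D$.

MODEL 1. *In this problem let $D^\top=-D$ and $q(x,\cdot)=p$, and let $X_1,\dots,X_{n_0}$ be independent draws from $p$. Put $r=\operatorname{tr}\{DD^\top(I+DD^\top)^{-1}\}$.*

With $T_0=I-(I-D)^{-1}$, equation (1) becomes

$$p_n^*=N\big(T_0\bar X_n,\ I+T_0(V_n-I)T_0^\top\big).$$

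Add a coordinate numbered $0$, and define

$$\hat y=(1,y),\quad T=\operatorname{diag}(1,T_0),\quad\Theta=TT^\top,\quad b(y)=T\hat y,$$

$$\phi(y)=b(y)b(y)^\top-\Theta,\qquad E_n=\frac1n\sum_{i\le n}\phi(X_i).$$

Skew symmetry gives $T+T^\top=2\Theta$, $0\le\Theta\le I$ and $\operatorname{tr}T=\operatorname{tr}\Theta=r+1$. Put $H(E)=I-(I+E)^{-1}$. Taking the Schur complement of the $(0,0)$ entry of $I+E_n$ gives

$$2\log\frac{p_n^*(y)}{p(y)}=\hat y^\top H(E_n)\hat y-\log\det(I+E_n).\tag{2}$$

For symmetric $M$ let $Q_M(y)=\frac12(\hat y^\top M\hat y-\operatorname{tr}M)$. We call $G_n(y)=Q_{H(E_n)}(y)$ the *score* of $y$. The product of the two acceptance probabilities is $e^{-|G_n(x)-G_n(y)|}$.

We construct the chain from independent $Y_t\sim p$ and independent uniform variables $U_t$, with filtration $\mathcal F_t$. For $t\le n_0$ set $X_t=Y_t$. For $t>n_0$, reject $Y_t$ when

$$U_t\le\psi\big(G_{t-1}(X_{t-1})-G_{t-1}(Y_t)\big),\qquad\psi(v)=1-e^{-|v|}.$$

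Let $w_t$ be the total number of times $n$ with $X_n=Y_t$.

### 2.3. Gaussian quadratic forms

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_k$ for the Schatten norms, so that $\|\cdot\|_2$ is the Frobenius norm.

LEMMA 1. *Let $Y\sim N(0,I)$ and let $M$ be symmetric. There is an absolute constant $C$ such that:*

*(a) $Q_M(Y)$ has mean zero and variance at most $\|M\|_2^2/2$.*

*(b) If $\|M\|_4\le0.9$, then $\big|\log\mathbb Ee^{Q_M(Y)}-\|M\|_2^2/4\big|\le C(1+\|M\|_2)$.*

*(c) $\mathbb P(|Q_M(Y)|>u\|M\|_2)\le Ce^{-u/2}$.*

*Proof:* Write $M$ in blocks $M_{00}$, $m$ and $M'$, and let $\lambda_i$ be the eigenvalues of $M'$. The variance is $\|M'\|_2^2/2+|m|^2$, which gives (a). For (b),

$$\log\mathbb Ee^{Q_M(Y)}=-\tfrac12\sum_i[\log(1-\lambda_i)+\lambda_i]+\tfrac12m^\top(I-M')^{-1}m.$$

Now use $|\lambda_i|,|m|,|M_{00}|\le0.9$ and $\sum|\lambda_i|^3\le\|M\|_2\|M\|_4^2$. Part (c) follows from (b) applied to $\pm M/(2\|M\|_2)$. ■

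It follows that $|b(Y)|^2=r+O(\sqrt r)$ in every $L^k$. Hence, as $r\to\infty$, the centred matrix $\phi=\phi(Y)$ satisfies

$$\mathbb E\|\phi\|_2^2\sim r^2,\quad\mathbb E\|\phi\|_2^4\le Cr^4,\quad\mathbb E\phi^2\le CrI,\quad\mathbb E[\operatorname{tr}(\phi M)]^2\le2\|M\|_2^2.\tag{3}$$

The third bound uses $v^\top(\mathbb E\phi^2)v\le\mathbb E[|b|^2(v^\top b)^2]$. By duality, the fourth gives

$$\|\mathbb E[\omega(Y)\phi(Y)]\|_2\le\sqrt2\,\sup|\omega|\tag{4}$$

for every bounded function $\omega$.

## 3. The burn-in threshold

### 3.1. Threshold theorem

Let $\ell_t=\lceil(\log t)^{3/2}\rceil$. The time of the first *stall* is

$$\tau=\min\{t+\ell_t:\ t\ge n_0,\ w_t>\ell_t\},$$

with $\tau=\infty$ if there is no such $t$.

THEOREM 1. *Consider a sequence of instances of Model 1 with $r\to\infty$ and $n_0/n^*\to\lambda\in(0,\infty)$, where $n^*=(12/\pi^2)r^2\log r$. Fix $\epsilon>0$. The following hold with probability tending to one.*

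*(a) If $\lambda>1$, then $\tau=\infty$.*

*(b) If $\lambda<1$, then $r^{2\lambda-\epsilon}\le\tau-n_0\le r^{2\lambda+\epsilon}$, and $X_n=X_\tau$ for all $\tau\le n\le e^{r/300}$.*

*(c) For every finite $n$ with $n_0\le n\le\tau$, $\mathrm{KL}(p_n^*\,\|\,p)\le C/\log n$, where $C$ depends only on $\lambda$.*

The constant has a simple explanation. Put $\kappa_n=r^2/(2n)$. A fresh proposal has a score that is approximately $N(0,\kappa_n)$, and each visit raises its score by $\kappa_n$. A state that starts with score $v>0$ is therefore held with probability about

$$\prod_{j\ge1}(1-e^{-v-j\kappa_n})\approx e^{-\mathcal I(v)/\kappa_n},\qquad\mathcal I(v)=-\int_v^\infty\log(1-e^{-u})\,du=\operatorname{Li}_2(e^{-v}).$$

The total cost $v^2/2+\mathcal I(v)$ is least at $a=\log2$. Euler's evaluation of $\operatorname{Li}_2(1/2)$ gives

$$a^2/2+\mathcal I(a)=\pi^2/12.\tag{5}$$

Section 3.2 makes this calculation rigorous at times when the error model is accurate. Section 3.3 shows that it remains accurate until the first stall, over an infinite horizon. Section 3.4 shows that a stall leads to an exponentially long stop.

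Throughout this section $r$ is large and constants may depend on $\lambda$. Terms $o(1)$ tend to zero as $r\to\infty$, uniformly in the time index. For $n\ge n_0-1$ put $\rho_n=\kappa_{n_0-1}\log n_0/\log n$. Then $n\ge r^2$, and

$$\kappa_n\le\rho_n,\qquad1/\rho_n=(12\lambda/\pi^2+o(1))\log n.\tag{6}$$

Moreover $\kappa_n/\rho_n=1-O(1/\log r)$ for $n\le n_0+r^2$.

### 3.2. Reinforcement of the current state

Let $\delta\to0$ be a deterministic sequence, to be chosen in Section 3.3. Call a time $s\ge n_0-1$ *regular* if

$$\|E_s\|_2^2\le(2+\delta)\rho_s,\qquad\|E_s\|_4\le1.2\rho_s,\qquad|b(X_s)|^2\le r\log^2s,$$

and if also $\|E_s\|_2^2\ge(2-\delta)\rho_s$ whenever $s\le n_0+r^2$.

At a regular time, each eigenvalue of $H(E_s)$ is $1+o(1)$ times the corresponding eigenvalue of $E_s$. For a fresh draw $Y$, Lemma 1(b) then gives

$$\log\mathbb E[e^{\theta G_s(Y)/\rho_s}\mid\mathcal F_s]\le\frac{\theta^2/2+o(1)}{\rho_s},\qquad|\theta|\le0.7,\tag{7}$$

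with equality when $s\le n_0+r^2$. In particular, for large enough $C$,

$$\mathbb P(|G_s(Y)|>C\mid\mathcal F_s)\le r^{-4}.\tag{8}$$

LEMMA 2. *Let $s$ be regular. With conditional probability at least $1-e^{-\log^2s}$ given $\mathcal F_s$,*

$$\big|G_t(Y_j)-G_s(Y_j)-\kappa_s\,\#\{i\le t:X_i=Y_j\}\big|\le s^{-1/5}$$

*for all $s\le t\le s+\log^2s$ and $s<j\le s+\log^2s$.*

*Proof:* Let $\tilde O$ hide powers of $\log s$. Write $E_t=E'+ZZ^\top/t$, where $Z$ has columns $b(X_i)$, $s<i\le t$, and

$$E'=E_s-\frac{t-s}t(\Theta+E_s).$$

The matrix $E'$ is $\mathcal F_s$-measurable, $\|E'-E_s\|_2=\tilde O(\sqrt r/s)$, and $\Omega=(I+E')^{-1}$ satisfies $\|\Omega-I\|_2\le1/2$. Thus $\operatorname{tr}(\Omega T)=r+O(\sqrt r)$ and $\|\Omega T\|_2=O(\sqrt r)$.

Apply Lemma 1(c) with $u=\log^3s$, Gaussian tail bounds and a union bound. With the stated probability, for all $t$ and $j$,

$$Q_{H(E')}(Y_j)=G_s(Y_j)+\tilde O(\sqrt r/s),\quad|b(Y_j)|^2=\tilde O(r),\quad\hat Y_j^\top\Omega b(Y_j)=r+\tilde O(\sqrt r).$$

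On the same event, $\hat Y_j^\top\Omega b(x)=\tilde O(\sqrt r)$ whenever $x$ is $X_s$ or another proposal in the window.

By the Woodbury identity,

$$H(E_t)-H(E')=t^{-1}\Omega Z(I+Z^\top\Omega Z/t)^{-1}Z^\top\Omega.$$

This matrix has trace $\tilde O(r/s)$, and its middle factor is $I+\tilde O(r/s)$. Each column of $Z$ equal to $b(Y_j)$ therefore contributes $r^2/(2s)$ to the score of $Y_j$. All errors together are $\tilde O(r^{3/2}/s)=\tilde O(s^{-1/4})$. ■

LEMMA 3. *If $s$ is regular, then $\mathbb P(w_{s+1}>\ell_{s+1}\mid\mathcal F_s)\le s^{-\lambda+o(1)}$. If also $s\le n_0+r^2$ and $|G_s(X_s)|\le(\log r)^{2/3}$, this probability equals $s^{-\lambda+o(1)}$.*

*Proof:* Write $\rho=\rho_s$, $\ell=\ell_{s+1}$, $\gamma=G_s(Y_{s+1})$ and $\gamma_j=G_s(Y_{s+1+j})$. The exceptional event of Lemma 2 is negligible. Outside it, the $j$th attempt to leave $Y_{s+1}$ has score difference $\gamma+j\kappa_s-\gamma_j$, up to an error $2s^{-1/5}$. Given $\mathcal F_s$ and $\gamma$, the pairs $(\gamma_j,U_{s+1+j})$ are independent.

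For the upper bound, $\psi$ is increasing and concave on $[0,\infty)$, and $\mathbb E|\gamma_j|=o(1)$. Since $\ell\rho\to\infty$, the probability of $\ell$ rejections is bounded by the expectation of

$$\prod_{j\le\ell}\psi(|\gamma|+j\rho+o(1))\le\exp\{-[\mathcal I(|\gamma|)-o(1)]/\rho\}.$$

The function $\mathcal I$ is convex with $\mathcal I'(a)=-a$, so $\mathcal I(v)\ge\mathcal I(a)+a^2-av$. As $a<0.7$, we may use (7) with $\theta=\pm a$. The expectation is then at most

$$2\exp\{-[\mathcal I(a)+a^2/2-o(1)]/\rho\}=s^{-\lambda+o(1)},$$

by (5) and (6).

For the lower bound, fix a small $\varepsilon>0$ and tilt the law of $\gamma$ by $e^{a\gamma/\rho}$. Equality in (7) and Chernoff's bound show that the tilted law concentrates at $a$. Hence

$$\mathbb P(|\gamma-a|\le\varepsilon\mid\mathcal F_s)\ge\exp\{-[a^2/2+a\varepsilon+o(1)]/\rho\}.$$

Such a proposal is accepted with probability $s^{-o(1)}$, by the hypothesis on $G_s(X_s)$. We have $\psi(v)\ge1-e^{-v}$ for all real $v$, and $\mathbb Ee^{\gamma_j}=1+o(1)$ by Lemma 1(c). So the next $\ell$ proposals are rejected with probability at least

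$$\prod_{j\ge1}(1-e^{-(a-2\varepsilon)-j\kappa_s})\ge e^{-\mathcal I(a-2\varepsilon)/\kappa_s}.$$

Now use $\kappa_s\sim\rho$ and let $\varepsilon\to0$. ■

### 3.3. Stability of the error model

Rejections occur at a rate of order $\sqrt{\kappa_n}$, so they might bias $E_n$ by as much as its sampling error. Reversibility cancels this leading term, leaving a bias of order $\kappa_n$. We isolate the cancellation in a scalar *reference chain*.

Let $\gamma_1,\gamma_2,\dots$ be independent with a common integrable law $\nu$, and let $U_j$ be independent uniform variables. Fix $\kappa>0$, $0<\eta\le1/4$ and an integer $J\ge2$, and put $\bar\psi=\min(\psi,\eta)$. Start at item 1 with $\Gamma_1=\gamma_1+\kappa$. At step $j\ge2$, stay if $U_j\le\bar\psi(\Gamma_{j-1}-\gamma_j)$, and then set $\Gamma_j=\Gamma_{j-1}+\kappa$. Otherwise move to item $j$ and set $\Gamma_j=\gamma_j+\kappa$. Let $\tilde w$ count the steps among $J,\dots,2J-1$ spent at item $J$.

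LEMMA 4. *For an absolute constant $C$, $\ |\mathbb E[\tilde w\mid\gamma_J]-1|\le(2+C\eta)\kappa+2\eta^J$.*

*Proof:* Without the shift by $\kappa$, the transition operator is

$$Kf(v)=\int\{f(\gamma)+[f(v)-f(\gamma)]\bar\psi(v-\gamma)\}\,\nu(d\gamma).$$

It preserves $\nu$, because $\bar\psi$ is even. Since $|u\bar\psi'(u)|\le\bar\psi(u)\le\eta$ almost everywhere, $K$ multiplies Lipschitz constants by at most $2\eta$. By induction, the law of $\Gamma_j$ is within $\kappa/(1-2\eta)$ of $\nu$ in the Wasserstein-1 distance.

Let $R(v)=\int\bar\psi(v-\gamma)\nu(d\gamma)$, which is 1-Lipschitz and at most $\eta$. Given $\gamma_J=\gamma$, the probability of moving to item $J$ is thus within $\kappa/(1-2\eta)$ of $1-R(\gamma)$. Given that move, the mean of $\tilde w$ is

$$\sum_{k=0}^{J-1}\prod_{i=1}^kR(\gamma+i\kappa).$$

This differs from $1/(1-R(\gamma))$ by at most

$$\kappa\sum_{k\ge1}\tfrac12k(k+1)\eta^{k-1}+\frac{\eta^J}{1-\eta}\le\frac\kappa{(1-\eta)^3}+2\eta^J.$$

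Multiplying the two estimates proves the lemma. ■

LEMMA 5. *The sequence $\delta\to0$ can be chosen so that, with probability tending to one, every finite time $n$ with $n_0-1\le n\le\tau$ is regular.*

*Proof:* Let $J=200$ and $\eta_s=(\log s)^{-1/4}$. For each $t\ge n_0+J$ put $s=t-J$, and run a reference chain with scores $G_s(Y_{s+j})$, uniforms $U_{s+j}$ and parameters $\kappa_s,\eta_s$. Call its count $\tilde w_t$. For smaller $t$ set $\tilde w_t=1$. Write $\phi_t=\phi(Y_t)$ and

$$S_n=\sum_{t\le n}\tilde w_t\phi_t.$$

These definitions do not involve $\delta$. We estimate $S_n$ and then compare it with $nE_n$.

*Step 1: the reference sum.* Let $m_t=\mathbb E[(\tilde w_t-1)\phi_t\mid\mathcal F_{t-J}]$, with $m_t=0$ for $t<n_0+J$. Decompose

$$S_n=S_n^0+S_n^1+\sum_{t\le n}m_t,\qquad S_n^0=\sum_{t\le n}\phi_t.$$

Since $\tilde w_t$ is $\mathcal F_{t+J}$-measurable, splitting $t$ by its residue modulo $2J$ expresses $S_n^1$ as a sum of $2J$ martingales.

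Put $u=\log(n/(n_0-1))$, so that $\kappa_n/\rho_n\le e^{-u}(1+u/\log n_0)$. Lemma 4 and (4) give

$$\frac1n\sum_{t\le n}\|m_t\|_2\le(2\sqrt2+o(1))\,u\kappa_n+o(\rho_n)\le\Big(\frac{2\sqrt2}e+o(1)\Big)\rho_n.\tag{9}$$

Note that $2\sqrt2/e<1.05$.

Let $M$ be $S^0$ or one of the martingales in $S^1$, and let $\Delta$ be its next increment. Expanding and using Cauchy–Schwarz,

$$\mathbb E\operatorname{tr}(M+\Delta)^4\le\mathbb E\operatorname{tr}M^4+8\,\mathbb E\operatorname{tr}(M^2\Delta^2)+3\,\mathbb E\operatorname{tr}\Delta^4.$$

By (3) and $\tilde w_t\le J$, the conditional mean of $\Delta^2$ is at most $CrI$, while $\mathbb E\operatorname{tr}M_n^2\le Cnr^2$. Hence

$$\mathbb E\|M_n\|_4^4\le C(n^2r^3+nr^4)\le Cn^{7/2}.$$

Next, $\tilde w_t=1$ whenever $U_t,U_{t+1}>\eta_{t-J}$. Therefore each martingale in $S^1$ satisfies $\mathbb E\|M_n\|_2^2\le C\eta_{n_0}nr^2$. Finally, $\|S_n^0\|_2^2-n\mathbb E\|\phi\|_2^2$ is a martingale, and (3) bounds its variance by $Cn^2r^2$ for $n\ge r^2$.

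Apply Doob's inequality to these three estimates on the ranges $[N,2N]$, where $N=2^k(n_0-1)$. Sum over $k$, using $\kappa_N/\rho_N\le2^{-k}(1+k)$. In probability, uniformly in $n\ge n_0-1$, we obtain

$$\|S_n^0\|_4+\|S_n^1\|_4=O(n^{0.9}),\qquad\|S_n^1/n\|_2^2=o(\rho_n),\qquad\|S_n^0/n\|_2^2=2\kappa_n+o(\rho_n).$$

In view of (9), we can choose $\delta\to0$ with $\delta\ge(\log r)^{-1/4}$ such that, with probability tending to one,

$$\big|\|S_n/n\|_2^2-2\kappa_n\big|\le\delta\rho_n/2,\qquad\|S_n/n\|_4\le1.1\rho_n\qquad\text{for all }n\ge n_0-1.\tag{10}$$

*Step 2: coupling.* Let $\sigma$ be the minimum of $\tau$ and the first time that is not regular. We claim that

$$\mathbb P(w_t\ne\tilde w_t,\ t\le\sigma)\le(\log t)^{-22}\qquad(t\ge n_0+J).\tag{11}$$

At any regular time $s$, outside an event of conditional probability $C\exp(-c\log^{1/4}s)$, the conclusion of Lemma 2 holds and $|G_s(Y_{s+j})|\le\eta_s/4$ for all $j\le2J$. On this event, once the chain has left $X_s$, its rejection probabilities up to time $s+2J$ are at most $\eta_s$. In particular,

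$$\mathbb P(s\text{ is regular},\ w_{s+1}>J/2)\le2\eta_s^{J/2}.\tag{12}$$

Now let $s=t-J$ and $t\le\sigma$. If $X_{s+J/2}=X_s$, then $w_i>J/2$ for some $i$ with $\max(n_0,s-\ell_s)\le i\le s$, and $i-1$ is regular. By (12), this has probability at most $C\ell_s\eta_s^{J/2}$.

Otherwise the chain has left $X_s$ by time $s+J/2$. Except with probability $\eta_s^{J/2-1}$, some $i\in(s+J/2,t)$ has $U_i>\eta_s$, and then both the true chain and the reference chain accept $Y_i$. While they agree thereafter, their rejection probabilities differ by at most $2s^{-1/5}$, by Lemma 2. So they separate before time $t+J$ with probability $O(s^{-1/5})$.

If they do not separate, then $w_t=\tilde w_t$ unless $w_t>J$, an event covered by (12). Adding these probabilities gives (11).

By (11), the sum of $(\log t)^{20}/t$ over $n_0+J\le t\le\sigma$ with $w_t\ne\tilde w_t$ has mean $o(1)$. Consequently, with probability tending to one, for every $n\le\sigma$ there are at most $J+n(\log n)^{-20}$ indices $t\le n$ with $w_t\ne\tilde w_t$.

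*Step 3: comparison.* For $n_0-1\le n\le\sigma$ write $nE_n-S_n=\sum_{t\le n}c_t\phi_t$. Here $|c_t|\le\log^2n$, because $n\le\tau$. Also $c_t=0$ unless $w_t\ne\tilde w_t$ or $Y_t=X_n$. Thus $\sum c_t^2\le2n(\log n)^{-16}$.

We use Lemma 1 of Oliveira (2010). For independent, identically distributed vectors $z_1,\dots,z_n$ with $|z_1|\le M$ and $\|\mathbb Ez_1z_1^\top\|\le1$, it states that

$$\mathbb P\Big(\Big\|\frac1n\sum_iz_iz_i^\top-\mathbb Ez_1z_1^\top\Big\|\ge v\Big)\le4n^2\exp\Big\{-\frac{nv^2}{16M^2+8M^2v}\Big\}.$$

By Lemma 1(c) above, with probability tending to one, $|b(Y_t)|^2\le r\log^2n$ for all $n\ge n_0-1$ and $t\le n$. Apply Oliveira's inequality with $v=\log^7n$ to the vectors

$$z_t=\phi_t\,\mathbf 1\{\|\phi_t\|_2\le2r\log^2n\}/\sqrt2,$$

which qualify by (3). The failure probabilities sum to $o(1)$ over $n\ge n_0-1$. Therefore

$$\|nE_n-S_n\|_2^2\le n(\log n)^8\sum c_t^2\le2n^2(\log n)^{-8}.$$

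Together with (10), this shows that every finite $n\le\sigma$ is regular. Hence $\sigma=\tau$, and the lemma follows. ■

### 3.4. Depth of the trap

The probability that a proposal from $x$ passes the first step is at most

$$\int p(y)\,\frac{p_n^*(y)p(x)}{p(y)p_n^*(x)}\,dy=\frac{p(x)}{p_n^*(x)}.\tag{13}$$

LEMMA 6. *Let $s\le n_0+r^2$ be regular, with $|\operatorname{tr}E_s|\le r^{3/4}$. Let $p^{(j)}$ be the approximation built from $X_1,\dots,X_s$ and $j$ copies of $x=Y_{s+1}$. With conditional probability at least $1-r^{-3}$, for all $j\ge1$,*

$$p(x)/p^{(j)}(x)\le Ce^{-j\kappa_s/56}+(1+j)^{1/2}e^{-r/140}.$$

*Proof:* Put $\varepsilon=j/(s+j)$, $b=b(x)$, $E'=(1-\varepsilon)E_s-\varepsilon\Theta$ and $\Omega=(I+E')^{-1}$. Define

$$f(\varepsilon)=\hat x^\top H(E'+\varepsilon bb^\top)\hat x=\hat x^\top H(E')\hat x+\frac{\varepsilon(\hat x^\top\Omega b)^2}{1+\varepsilon b^\top\Omega b}.\tag{14}$$

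By (2),

$$2\log\frac{p^{(j)}(x)}{p(x)}=f(\varepsilon)-\log\det(I+E')-\log(1+\varepsilon b^\top\Omega b).\tag{15}$$

First let $j\le j_1=\lceil s/r\rceil$. Then $\varepsilon\le2/r$ and $\|E'-E_s\|_2=O(r^{-1/2})$. By (8), Lemma 1(c) and a union bound, with the stated probability we have, for all these $j$,

$$Q_{H(E')}(x)\ge-C,\qquad\hat x^\top\Omega b\ge r/2,\qquad|b|^2\le2r,\qquad b^\top\Omega b\le3r.$$

The fraction in (14) is then at least $\varepsilon r^2/28\ge j\kappa_s/28$. Also $\operatorname{tr}H(E')$ and $\log\det(I+E')$ both equal $\operatorname{tr}E'+o(1)$. So (15) is at least $j\kappa_s/28-C$, as required. At the value $\varepsilon_1\ge1/(2r)$ corresponding to $j_1$, the same estimates give $f(\varepsilon_1)\ge r/60$.

Now let $j>j_1$. The matrix $I+E'+\varepsilon bb^\top$ is positive definite and affine in $\varepsilon\in[0,1]$, so $f$ is concave. Since $(I-T_0)(I-T_0)^\top=I-T_0T_0^\top$,

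$$f(1)=|x|^2-(x-T_0x)^\top(I-T_0T_0^\top)^{-1}(x-T_0x)=0.$$

Hence $f(\varepsilon)\ge(1-\varepsilon)r/60$ for $\varepsilon\ge\varepsilon_1$. Moreover,

$$\log\det(I+E')\le\operatorname{tr}E'\le r^{3/4}-\varepsilon r.$$

Finally $I+E'\ge(1-\varepsilon)I/2$, so $\varepsilon b^\top\Omega b\le4rj/s\le j$. Thus (15) is at least $r/70-\log(1+j)$. ■

### 3.5. Proof of Theorem 1

We work on the event of Lemma 5. Part (c) follows from

$$\mathrm{KL}(p_n^*\,\|\,p)=\tfrac12[\operatorname{tr}E_n-\log\det(I+E_n)]\le\|E_n\|_2^2.$$

If $\lambda>1$, Lemma 3 gives

$$\mathbb P(\tau<\infty)\le o(1)+\sum_{s\ge n_0-1}s^{-\lambda+o(1)}\to0,$$

which is (a).

Let $\lambda<1$. We may assume that $0<2\lambda-\epsilon$ and $2\lambda+\epsilon<2$. For $s\le n_0+r^2$ we have $s^{-\lambda+o(1)}=r^{-2\lambda+o(1)}$. The same union bound therefore gives $\tau-n_0\ge r^{2\lambda-\epsilon}$ with probability tending to one.

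By (8) and Lemma 2, with probability tending to one, every $s$ between $n_0$ and $\min(\tau,n_0+r^2)$ satisfies

$$|G_s(X_s)|\le C+(\ell_s+1)\kappa_{n_0-1}=O(\sqrt{\log r}).$$

So the lower bound of Lemma 3 applies at these times. Consider the times $s_k=n_0+k\lceil\log^2r\rceil$ for $0\le k\le r^{2\lambda+\epsilon/2}$. Whether $Y_{s_k+1}$ produces a stall is determined by time $s_{k+1}$. The probability that Lemma 3 applies at every $s_k$ and that none of them produces a stall is thus at most

$$(1-r^{-2\lambda-o(1)})^{r^{2\lambda+\epsilon/2}}\to0.$$

Hence $\tau-n_0\le r^{2\lambda+\epsilon}$ with probability tending to one.

It remains to show that the chain stays. By Lemma 1(c), with probability tending to one, $\big||b(Y_t)|^2-r-1\big|\le r^{3/4}$ for all $t\le2n_0$. This implies the trace condition of Lemma 6. A union bound over the $O(r^2)$ possible values of $s$ shows that the conclusion of Lemma 6 holds for the state that stalls. By (13), the conditional probability of any move between times $\tau$ and $e^{r/300}$ is at most

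$$C\sum_{j>\ell_{s+1}}e^{-j\kappa_s/56}+2e^{r/200-r/140}.$$

The first term is $O(e^{-c\sqrt{\log r}}\log r)$, so both terms tend to zero. This proves (b). ■

COROLLARY 1. *In the setting of Theorem 1, suppose that adaptation is stopped at time $n_0$. For every $\lambda>0$, with probability tending to one, the resulting kernel has stationary acceptance rate $1-O((\log r)^{-1/2})$.*

*Proof:* For independent $X,Y\sim p$, the rejection rate is at most $\mathbb E|G_{n_0}(X)-G_{n_0}(Y)|\le\|H(E_{n_0})\|_2$. By Lemma 5, time $n_0$ is regular with probability tending to one. ■

## 4. Random walk proposals

A random walk is exposed to a second form of feedback. Its first $o(d^2)$ states lie close to a subspace of dimension $d/2$. As they outweigh the burn-in, the fitted covariance shrinks in the remaining directions, and the first step eventually rejects almost everything.

THEOREM 2. *Fix $K\ge1$. Let the prior be uniform on $\mathcal X\subset\mathbb R^d$, where $d\ge2$, and suppose that:*

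*(a) $F(x)=F_0+Ax$, with $\|A\|\le K$ and $|F(x)|\le K\sqrt d$ on $\mathcal X$.*

*(b) $B(x)=B_0+Dx$, with $L^2I\le D^\top D\le K^2L^2I$ for some $L>0$.*

*(c) $q(x,\cdot)=N(x,h^2I)$, with $1/K\le h\sqrt d\le K$.*

*(d) $X_1,\dots,X_{n_0}$ are any points of $\mathcal X$ with $I/K\le V_{n_0}\le KI$.*

*There are $c,C>0$, depending only on $K$, with the following property. If $\Lambda$ is an integer with*

$$C\log d\le\Lambda\le\min(L^2,\ d/\sqrt{n_0}),$$

*then with probability at least $1-e^{-c\Lambda}$ Algorithm 1 makes no move between times $\Lambda n_0$ and $e^{c\Lambda}$.*

*Proof:* Condition (d) forces $n_0>d$, so $\Lambda\le\sqrt d$. By taking $C$ large we may assume that $\Lambda$ and $d$ are large. Put $n_1=\Lambda n_0\le d^2/\Lambda$, and write the proposed increments as $h\xi_i$.

A $d\times d$ standard Gaussian matrix has norm above $3\sqrt d$ with probability at most $e^{-d/2}$ (Davidson and Szarek, 2001, Theorem II.13). Apply this to runs of consecutive $\xi_i$. Outside an event of probability $d^2e^{-d/2}$, whichever proposals are accepted,

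$$|X_i-X_j|^2\le9K^2|i-j|\qquad(n_0\le i,j\le n_1,\ |i-j|\le d).\tag{16}$$

Fix a history satisfying (16), and suppose that the chain has remained at $x=X_{n_1}$ until time $n\ge n_1$. Put

$$\nu=\min(n/n_0,L^2)\ge\Lambda,\qquad W=(I+DV_nD^\top)^{-1},$$

$$R=D^\top WD=[V_n+(D^\top D)^{-1}]^{-1}.$$

Since $V_n\ge(n_0/n)V_{n_0}$, we have $\|R\|\le K^2\nu$. With $v=x-\bar X_n$, a proposal $x+h\xi$ passes the first step with probability at most

$$\min\{1,\ \exp(-hg^\top\xi-h^2\xi^\top P\xi/2)\},$$

where $P=(A-D)^\top W(A-D)$ and $g=(A-D)^\top W[F(x)-Dv]$.

*The quadratic term.* Let $k=\lceil4n_1/d\rceil\le d$. Let $\Pi$ project onto the orthogonal complement of $x$, $\bar X_{n_0}$ and the states $X_{n_0},X_{n_0+k},\dots$ up to time $n_1$. Its rank is at least $d/2$. By (16) and $\Lambda^2n_0\le d^2$,

$$\operatorname{tr}(\Pi V_n\Pi)\le\frac1n\sum_{i\le n}|\Pi X_i|^2\le\frac{Kdn_0+9K^2kn_1}n\le\frac{Cdn_0}n.$$

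So the quadratic form of $V_n$ is at most $Cn_0/n$ on the unit vectors of a subspace of dimension at least $d/4$. It follows that $R$ has at least $d/4$ eigenvalues above $c\nu$. Since $P\ge R/2-K^2I$, the same holds for $P$, with a smaller $c$.

*The linear term.* We first show that $v^\top Rv\le C\nu\sqrt{n_0}$. If $n\ge2n_1$, then $V_n\ge vv^\top/2$, so $v^\top Rv\le2$. Otherwise let $x'$ be the mean of the last $k'=\lceil\sqrt{n_0}\rceil$ states. Then $V_n\ge(k'/n)(x'-\bar X_n)(x'-\bar X_n)^\top$, and (16) gives

$$v^\top Rv\le2n/k'+2\|R\|\,|x-x'|^2\le C\nu\sqrt{n_0}.$$

In both cases $|Rv|^2\le C\nu^2\sqrt{n_0}$. The identity $D^\top W=R(D^\top D)^{-1}D^\top$ now yields

$$|g|\le K^2\sqrt d+K\sqrt d\,\|R\|/L+(1+K/L)|Rv|.$$

Hence $h^2|g|^2\le C(1+\nu^2/L^2+\nu^2\sqrt{n_0}/d)\le C\nu^2/\Lambda$.

*Conclusion.* For $0\le\theta\le1$ we have $\min(1,e^{-u})\le e^{-\theta u}$. Take $\theta=\varepsilon\Lambda/\nu$, with $\varepsilon$ small depending on $K$. Integrating over $\xi$, the probability of passing the first step is at most

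$$\det(I+\theta h^2P)^{-1/2}e^{\theta^2h^2|g|^2/2}\le(1+c\varepsilon\Lambda/d)^{-d/8}e^{C\varepsilon^2\Lambda}\le e^{-c'\Lambda}.$$

This holds for every $n\ge n_1$. Summing over $n\le e^{c'\Lambda/3}$ and adding $d^2e^{-d/2}$ proves the theorem. ■

In particular, fix $\epsilon>0$ and suppose that $n_0\le d^{2-2\epsilon}$ and $L^2\ge d^\epsilon$. With probability tending to one, the chain stops before time $d^2$ and does not move until time $\exp(cd^\epsilon)$.

The failure need not reflect a poor burn-in. Take the problem of Section 2.2 with $D$ skew-symmetric and $D^\top D=L^2I$, restricted to the ball of radius $2\sqrt d$. Use independent posterior draws for the burn-in, with $n_0/d\to\infty$ and $n_0\le d^{2-2\epsilon}$. Then $\|E_{n_0}\|\to0$ in probability, by the standard bound for Gaussian sample covariances. A random walk step changes $G_{n_0}$ by $O(\|E_{n_0}\|)$ in probability. So if adaptation is stopped at $n_0$, the second-step acceptance probability tends to one, whereas Theorem 2 applies if it continues.

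## 5. Discussion

Learning an accurate error model and being able to keep adapting it require different amounts of history. The failures proved here are compatible with ergodicity, since the chain does eventually move. In Model 1 the approximation is accurate right up to the stall, so checking its accuracy would give no warning.

At $r=30$ the formula for $n^*$ gives about 3,700 samples, the order of burn-in reported by Cui et al. (2011). This comparison is only suggestive. Their models are nonlinear, their value of $r$ is not reported, and our error terms decay only as powers of $\log r$.

The sharp constant is proved for Model 1, and the critical case $\lambda=1$ is left open. Theorem 2 is one-sided: we have not shown that a burn-in somewhat longer than $d^2$ suffices for a random walk. Neither theorem covers adaptive proposals or the state-dependent approximations of Cui et al. In Model 1 and in the example of Section 4, stopping adaptation after the burn-in keeps the second-step acceptance rate close to one.
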